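# Optimal Reduced-Overhead Scheduling for Full-Duplex Integrated Access and Backhaul Trees with Independent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Throughput-optimal scheduling of a full-duplex integrated access and backhaul (IAB) tree makes the donor wait for channel information from the whole network. The FROM policy of Cho, Joo, and Roberts avoids this wait. It stabilizes a fraction $\beta$ of the downlink region of reduced-overhead policies, and hence $\beta/2$ of the global region, where self-interference can make $\beta$ arbitrarily small. We improve this guarantee in the same model, with i.i.d. arrivals and channels independent across nodes and slots. We first give a reduced-overhead policy that stabilizes the entire interior of the reduced-overhead region, for joint uplink and downlink traffic. We then determine the exact worst-case fraction of the global downlink region that is attainable when the donor decides after $k$ control rounds and each further hop adds one round. This fraction is $1/2$ for $k=0$, $4/5$ for $k=1$, and $1-(1+o(1))/(2k)$ as $k$ grows. FROM as specified has the deadlines of $k=1$, so the guarantee at these deadlines rises from $\beta/2$ to the optimal $4/5$. For joint traffic we obtain $7/9$ at the same deadlines. Our policies use background messages that delay no decision, and they need no prior knowledge of arrival rates or channel distributions.

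**Index Terms**—Integrated access and backhaul, full-duplex, control overhead, stability region, max-weight scheduling.

## I. Introduction

Millimeter-wave networks need many base stations, and integrated access and backhaul (IAB) connects them to a donor over wireless hops instead of fiber. With full-duplex (FD) operation, an IAB node can receive on one antenna panel while it transmits on others. The resulting self-interference makes the rate of a backhaul depend on the schedule of its receiver. The best decision at the donor can therefore depend on channel states far down the tree, and the time spent collecting them is taken from data transmission.

Back-pressure scheduling [2] stabilizes the interior of the global stability region $\Lambda$. For half-duplex IAB trees, [3] computed back-pressure schedules by message passing and gave a local max-weight policy that is optimal among local policies. For FD trees, [1] extended the message-passing algorithm and studied reduced-overhead policies, whose decisions travel from the donor to the leaves without waiting for the channel states below. For downlink traffic, [1] proved that the region $\Lambda_{\rm ro}$ of these policies contains $\frac12\Lambda$. Its main stability theorem states that Floor-based Reduced-Overhead MaxWeight (FROM) stabilizes $\operatorname{int}(\beta\Lambda_{\rm ro})$. Here $\beta$ is the smallest ratio between a backhaul's rate under the largest permitted self-interference and its rate under none. Narrowing the gap with little extra overhead and treating joint uplink and downlink traffic were left open. We know of no later improvement.

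Other studies trade overhead against throughput under the primary interference model. [4] used augmentations of bounded length, and [5] used graph partitioning, an approach related to the shifting technique of [6]. In our setting, partitioning would silence every $(k+2)$th level of the tree and retain a fraction $(k+1)/(k+2)$ when the donor waits $k$ rounds. This loses asymptotically twice as much as necessary for downlink traffic.

Decisions made before all random values are known are also the subject of prophet inequalities [7]. For online matching, [8] computed an offline optimum with the unseen weights resampled and then resolved the conflicts. For queueing networks, [9] estimated two-stage max-weight objectives from past samples. We use both ideas. Our additions are a junction at which either of two resampled schedules may yield, and a placement of these junctions that meets a matching converse.

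Under the independence assumptions of Section II, our contributions are the following.

1. We propose Price-based Reduced-Overhead MaxWeight (PROM), which stabilizes $\operatorname{int}(\Lambda_{\rm ro})$ for joint traffic. We also show that the factor $\beta$ cannot be improved for FROM itself.
2. We propose Spliced MaxWeight (SMW). Within the deadlines of FROM, it stabilizes $\operatorname{int}(\frac45\Lambda)$ for downlink traffic and $\operatorname{int}(\frac79\Lambda)$ for joint traffic.
3. For downlink traffic and every waiting time $k$, we determine the optimal worst-case fraction of $\Lambda$ in closed form. PROM attains it for $k=0$, and SMW attains it for $k\ge1$.

Section II describes the model. Sections III and IV present PROM and SMW. Section V compares the guarantees, and Section VI concludes. The proofs are in the appendices.

## II. System Model

We use the model of [1]. The IAB nodes form a tree with donor $r$ and height $h$. IAB $n$ has depth $h_n$, a set $\mathcal C_n$ of child IABs, and possibly some attached user equipment (UE). The set of directed links is $\mathcal L$. When all traffic is downlink, we remove the uplinks from $\mathcal L$.

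### A. Structure of IAB

IAB $n$ has $p_n$ panels, each of which carries at most one active link per slot. The backhaul $b_n$ between $n$ and its parent consists of a downlink and an uplink on the same panel. Let $m_n$ be the number of transmitting panels at $n$. If $n$ receives on any link, it must have $m_n\le m_n^{\max}$.

The rate of a link received at $n$ is non-increasing in $m_n$, whereas an access downlink suffers no self-interference. Access links fade. A backhaul link received at $n$ is either in outage or has a fixed rate function $R_\ell^{\rm BH}(m_n)$, which is positive for $m_n\le m_n^{\max}$. All rates are at most $R_{\max}$. We require every active link to have a positive rate, which loses nothing because other links can be switched off.

IAB $n$ *owns* the set $\mathcal E_n$ of links between itself and its children, including its UEs. The links owned at depth $j$ form *level* $j$. The *state* $\omega_n(t)$ lists the channel states of $\mathcal E_n$ in slot $t$, and the *action* $a_n\subseteq\mathcal E_n$ lists its active links.

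The action of $n$ determines the *mode* $\theta_v=\theta_v(a_n)$ of each $v\in\mathcal C_n$. The mode is $T$ if the downlink of $b_v$ is active, $R$ if its uplink is active, and $\rm ID$ otherwise. We set $\theta_r={\rm ID}$. Let $\mathcal A_n(\theta,\omega_n)$ be the set of actions that meet the constraints at $n$ in mode $\theta$. The model has the following properties.

- **(P1)** A schedule is feasible if and only if $a_n\in\mathcal A_n(\theta_n,\omega_n)$ for every $n$. The empty action is feasible in every mode.
- **(P2)** Deleting links from $a_n$, or changing $\theta_n$ to $\rm ID$, preserves feasibility at $n$ and does not increase $m_n$.
- **(P3)** The rate of an active backhaul downlink into $n$ depends only on $m_n$. The rate of an active link of $\mathcal E_n$ that is not a backhaul downlink depends only on $(m_n,\omega_n)$. Both are non-increasing in $m_n$.

Let $\mathbf c=(c_\ell)$ be the service vector of a schedule. For link weights $\mathbf w\ge0$, (P3) gives

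$$
\mathbf w\cdot\mathbf c=\sum_n u_n(\theta_n,a_n,\omega_n),\tag{1}
$$

where $u_n$ sums $w_\ell c_\ell$ over the backhaul downlink into $n$ and the links of $\mathcal E_n$ that are not backhaul downlinks.

### B. Queueing Model

Each flow $f$ follows the tree path from the donor to a UE or from a UE to the donor. It has a queue $q_n^f(t)$ at each node of this path except the destination, where we set $q_n^f=0$. A flow therefore has at most $h+1$ queues. The vector of all queues is $\boldsymbol Q(t)$, and $\boldsymbol Q(0)$ is fixed.

Flow $f$ has mean arrival rate $\lambda_f$, and $\lambda_\ell$ is the sum of these rates over the flows using link $\ell$. The network is *stable* if

$$
\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\|\boldsymbol Q(s)\|_1<\infty .
$$

**Assumption 1.** The arrival vectors are i.i.d. over slots and have finite second moments. The states $\omega_n(t)$ take finitely many values, have time-invariant distributions, and are independent across nodes and slots and independent of the arrivals.

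This assumption holds throughout the paper. It is the setting of [1, Sec. IV], except that links with a common owner may be dependent.

### C. Scheduling Policy

Each IAB learns its own state at the start of the slot. Control signaling proceeds in rounds, and every hop can carry a message in each round. A *rule* maps the state vector $\omega$ to a feasible schedule.

**Definition 1.** A rule is a *reduced-overhead rule* if each $a_n$ depends only on the states of $n$ and its ancestors. It is a *$k$-round rule* if each $a_n$ can be fixed by the end of round $k+h_n$, that is, if $a_n$ depends only on the states within $k+h_n$ hops of $n$. A policy belongs to one of these classes if, in each slot, it applies a rule of that class selected from past information and independent random bits.

Actions are final once fixed. As in [1], a child in mode $T$ then reports $m_n$ to its parent, which uses it only to select the transmission rate.

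Reduced-overhead rules are $0$-round rules, and every rule is an $h$-round rule. FROM opens each slot with a round of uplink queue reports from children to parents [1, Alg. 3], so its deadlines are those of $k=1$. If this round is removed in a downlink-only network, its deadlines are those of $k=0$.

For a class $\mathfrak D$ of rules, let $\Lambda(\mathfrak D)$ contain the arrival-rate vectors whose link loads are dominated by a convex combination of the mean service vectors $\mathbb E[\mathbf c^d]$, $d\in\mathfrak D$. Put $\phi_{\mathfrak D}(\mathbf w)=\max_{d\in\mathfrak D}\mathbb E[\mathbf w\cdot\mathbf c^d]$. By the separating hyperplane theorem,

$$
\boldsymbol\lambda\in\Lambda(\mathfrak D)\iff\sum_\ell w_\ell\lambda_\ell\le\phi_{\mathfrak D}(\mathbf w)\quad\text{for all }\mathbf w\ge0.\tag{2}
$$

We write $(\Lambda,\phi)$, $(\Lambda_{\rm ro},\phi_{\rm ro})$, and $(\Lambda_k,\phi_k)$ for the classes of all rules, reduced-overhead rules, and $k$-round rules. For downlink traffic, $\Lambda_{\rm ro}$ equals the region defined in [1] (Appendix B). A vector $\boldsymbol\lambda$ is in the *interior* of a region if $\boldsymbol\lambda+\varepsilon\mathbf 1$ belongs to it for some $\varepsilon>0$.

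Both of our policies divide time into *epochs* of $F=2h+2$ slots. At the start $\tau$ of an epoch, the queues are recorded. Each link $\ell$, from node $i$ to node $i'$, is assigned

$$
\Delta_\ell=\max_{f\text{ using }\ell}\bigl(q_i^f(\tau)-q_{i'}^f(\tau)\bigr)^+,\qquad w_\ell=\Delta_\ell+\xi_\ell ,\tag{3}
$$

where the tie-breaking terms $\xi_\ell$ are independent and uniform on $(0,1)$.

The endpoints of each link exchange these data in the first two slots. The remaining $2h$ slots allow one upward and one downward *background* pass at one hop per slot, attached to the regular control messages. The weights and the results of these passes are used throughout the next epoch, so no decision waits for them. An active link serves a flow attaining $\Delta_\ell$ if $\Delta_\ell>0$ and carries no data otherwise. The network idles in the first epoch.

**Lemma 1.** Let $\mathfrak D$ be a class of rules, and let $0<\alpha\le1$.

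1. No policy of the class $\mathfrak D$ stabilizes a vector outside $\Lambda(\mathfrak D)$.
2. Suppose that a policy serves flows as above and that, for every $\eta>0$ and all sufficiently large $t$, the weights $\mathbf w$ used in slot $t$ satisfy
$$
\mathbb E[\mathbf w\cdot\mathbf c(t)]\ge\alpha\,\mathbb E[\phi_{\mathfrak D}(\mathbf w)]-\eta\,\mathbb E\|\mathbf w\|_1-1.\tag{4}
$$
Then the policy stabilizes $\operatorname{int}(\alpha\Lambda(\mathfrak D))$.

*Proof.* This is the standard back-pressure argument [2], [10] with delayed weights. See Appendix A. ∎

## III. Price-Based Reduced-Overhead MaxWeight

FROM values a backhaul by its lowest possible rate and does not measure what the activation costs the child. PROM instead lets the child report the average value of each mode to its subtree.

### A. Finding the Prices

Given values $\nu_v(\cdot)$ for the children of $n$, define

$$
G_n(\theta,\omega_n;\nu)=\max_{a\in\mathcal A_n(\theta,\omega_n)}\Bigl\{u_n(\theta,a,\omega_n)+\sum_{v\in\mathcal C_n}\nu_v(\theta_v(a))\Bigr\}.\tag{5}
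$$

This is the local step of the dynamic program in [1, Sec. III]. Enumerating $m_n$ and sorting the panels solves it in $O(p_n|\mathcal E_n|+p_n^2\log p_n)$ time.

**Algorithm 1 (PROM).**

1. In the epoch starting at $\tau$, set $M=\lceil\ln^2(\tau+2)\rceil$. During the upward background pass, each IAB computes the *prices*
$$
V_n(\theta)=\frac1M\sum_{i=0}^{M-1}G_n\bigl(\theta,\omega_n(\tau-i);V\bigr)\tag{6}
$$
for the three modes and sends them to its parent.
2. In each slot $t$ of the next epoch, IAB $n$ receives $\theta_n$, selects an action attaining $G_n(\theta_n,\omega_n(t);V)$, and sends the resulting modes to its children.

PROM is a reduced-overhead policy, and its decisions do not wait for the opening round of FROM.

### B. Stability Region of PROM

**Theorem 1.** Under Assumption 1, for any combination of uplink and downlink flows, PROM stabilizes $\operatorname{int}(\Lambda_{\rm ro})$. No reduced-overhead policy stabilizes a vector outside $\Lambda_{\rm ro}$. Moreover, $\frac12\Lambda\subseteq\Lambda_{\rm ro}$.

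*Proof.* See Appendix B. ∎

When there is only one channel state, every rule is a reduced-overhead rule. This gives the following extension of the optimality result of [1], which requires downlink traffic and zero or infinite self-interference.

**Corollary 1.** If the channels are constant, PROM stabilizes $\operatorname{int}(\Lambda)$ for joint traffic at every level of self-interference.

The next result shows that a sharper analysis of FROM could not give Theorem 1.

**Proposition 1.** For every rational $\beta\in(0,1)$ and every $\alpha>\beta$, there is a downlink network with rate ratio $\beta$ in which FROM is unstable at a rate in $\operatorname{int}(\alpha\Lambda_{\rm ro})$.

*Proof.* See Appendix C. ∎

## IV. Spliced MaxWeight

We now let upward messages carry current channel information. For $k\ge0$, put $J=\lceil k/2\rceil$ and

$$
N_k=\begin{cases}4J,&k\text{ odd},\\[2pt] \bigl(\sqrt J+\sqrt{J+1}\bigr)^2,&k\text{ even},\end{cases}
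\qquad \alpha_k=\frac{N_k}{N_k+1}.\tag{7}
$$

Thus $\alpha_0=1/2$, $\alpha_1=4/5$, and $\alpha_2=(2+\sqrt2)/4$. For $k\ge1$, we construct a $k$-round policy ${\rm SMW}_k$ that attains $\alpha_k$ for downlink traffic.

### A. Blocks and Plans

Distinct feasible schedules have distinct service vectors. The perturbation in (3) therefore makes the maximum-weight schedule $\sigma(\omega)$ unique for every $\omega$, almost surely.

A *junction at depth $j$* separates all IABs at depth $j$ from their parents. Junctions divide the tree into connected *blocks*, each with one *top* node. The state vectors of slots $\tau$ and $\tau+1$ serve as two *references*. A block uses the first reference if an even number of junctions lie above it, and the second otherwise.

The *hybrid state* $\omega^K$ of a block $K$ consists of the current states inside $K$ and the reference states outside $K$. The *plan* of $K$ is $\sigma(\omega^K)$. The *planned weight* of a link is its value of $w_\ell c_\ell$ in the plan of the block that owns it, evaluated in that block's hybrid state. Given the weights and the junctions, each hybrid state has the distribution of $\omega$, and the hybrid states of adjacent blocks are independent.

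Plans are computed by max-product message passing [11]. For each reference $\bar\omega$, the upward background pass computes $\bar\nu_n(\theta)=G_n(\theta,\bar\omega_n;\bar\nu)$. The downward pass computes, for $v\in\mathcal C_n$,

$$
\bar\mu_v(\theta)=\max_{\substack{\vartheta,\ a\in\mathcal A_n(\vartheta,\bar\omega_n)\\ \theta_v(a)=\theta}}\Bigl\{\bar\mu_n(\vartheta)+u_n(\vartheta,a,\bar\omega_n)+\sum_{v'\in\mathcal C_n\setminus\{v\}}\bar\nu_{v'}(\theta_{v'}(a))\Bigr\}.\tag{8}
$$

Here $\bar\mu_r({\rm ID})=0$, while the other donor values and empty maxima are $-\infty$. By (1) and (P1), $\bar\mu_v(\theta)$ is the largest contribution of the nodes outside the subtree of $v$ when $\theta_v=\theta$.

Within a slot, each block computes $\nu_n(\theta)=G_n(\theta,\omega_n(t);\nu)$ from its bottom to its top, using $\bar\nu$ for children outside the block. The planned mode of its top $v$ maximizes $\bar\mu_v+\nu_v$. The maximizers in (5) then give the planned actions from the top down. Every upward message includes the transmit-panel count of the maximizer for mode $T$, so each IAB knows the planned weights of its links.

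### B. Resolving Conflicts

Let $v\ne r$ be the top of a block. In the plan of the block above, let $\theta$ be the mode of $v$ and $X$ the weight of $b_v$. In the plan of its own block, let $\theta'$ be the mode of $v$ and $Y$ the total weight of $\mathcal E_v$.

A *conflict* is the event $\theta\notin\{{\rm ID},\theta'\}$. Without a conflict, both plans can be executed by (P2). We use two types of junction.

- At a *one-way* junction, a conflict makes $v$ take the empty action, which loses $Y$.
- At a *two-way* junction, $v$ reports $(\theta',Y)$ before its parent decides. In a conflict, the parent drops $b_v$ if $X<Y$, and otherwise $v$ takes the empty action. This loses $\min\{X,Y\}$.

For fixed weights, let $D_1=\mathbb E[Y\mathbf 1_{\rm conflict}]$ and $D_2=\mathbb E[\min\{X,Y\}\mathbf 1_{\rm conflict}]$ be the two mean losses.

**Lemma 2.** For every $\rho\in(0,1)$,

$$
D_2\le\rho D_1+(1-\rho)D_2\le g(\rho)\,\mathbb E[X]+\rho\,\mathbb E[Y],\tag{9}
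$$

where $g(\rho)=(1-\sqrt\rho)^2$ for downlink traffic and $g(\rho)=1+2\rho-3\rho^{2/3}$ for joint traffic.

*Proof.* See Appendix D. ∎

For downlink traffic, a two-way junction thus loses at most a quarter of the weight on its two sides. The middle term of (9) shows that the bound survives if the junction is one-way with probability $\rho$. We need this because a one-way junction leaves time for a taller block below it.

### C. Placement of the Junctions

Set $\kappa=4$ for downlink traffic and $\kappa=7/2$ for joint traffic. We define $N$, numbers $\rho_1,\dots,\rho_{k+1}$, and numbers $\pi_2,\dots,\pi_{k+1}$ as follows. All other $\pi_j$ are zero.

- If $k$ is odd, let $N=\kappa J$ and $\rho_j=1/\kappa$. Let $\pi_j=\kappa$ for even $j$ and $\pi_j=0$ for odd $j$.
- If $k$ is even and the traffic is downlink, let $N=N_k$. Let $\rho_j=(J+1)/N$ for odd $j$ and $\rho_j=J/N$ for even $j$, and let
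$$
\pi_{2i}=\frac{N(J+1-i)}{J(J+1)},\qquad\pi_{2i+1}=\frac{Ni}{J(J+1)},\qquad1\le i\le J.\tag{10}
$$
- If $k$ is even and the traffic is joint, run ${\rm SMW}_{k-1}$.

In the first two cases $\sum_j\pi_j=N$. With $\zeta=1/(N+1)$, the donor draws a *pattern* from Table I once per epoch and announces it in the background pass.

**Table I. Junction patterns**

| Probability | First junction | Depth of second junction |
|---|---|---|
| $\zeta$ | depth 1, donor takes the empty action | $k+3$ |
| $\zeta\pi_2\rho_2$ | depth 2, one-way | $k+5$ |
| $\zeta\pi_2(1-\rho_2)$ | depth 2, two-way | $k+3$ |
| $\zeta\pi_j$, for $3\le j\le k+1$ | depth $j$, two-way | $k+2j-1$ |

After the second junction, further junctions follow every $L=2\max\{k,2\}$ levels. All junctions after the first are two-way, and those deeper than $h$ are ignored.

**Algorithm 2 (${\rm SMW}_k$, one slot).**

1. All blocks run their upward passes in parallel. A top below a two-way junction then reports $(\theta',Y)$.
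2. Starting at the donor, each IAB takes its planned action, except for the changes prescribed in Section IV-B and the first row of Table I.
3. Each IAB sends each child its planned and actual modes. A child in the same block uses the planned mode to find its planned action.

As under FROM, each backhaul carries at most one upward message, one downward message, and one count report per slot.

### D. Stability Region of SMW

**Theorem 2.** Under Assumption 1, for every $k\ge1$, ${\rm SMW}_k$ is a $k$-round policy with the following guarantees.

1. For downlink traffic, it stabilizes $\operatorname{int}(\alpha_k\Lambda)$.
2. For joint uplink and downlink traffic, it stabilizes $\operatorname{int}\bigl(\frac{7J}{7J+2}\Lambda\bigr)$.

*Proof.* See Appendix E. ∎

**Theorem 3.** For every $k\ge0$ and $\alpha>\alpha_k$, there is a network with one downlink flow, satisfying Assumption 1, with a rate in $\operatorname{int}(\alpha\Lambda)\setminus\Lambda_k$. No $k$-round policy stabilizes this rate. The same holds even if every IAB other than the donor knows all current states.

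*Proof.* See Appendix F. ∎

**Corollary 2.** For every $k\ge0$, $\alpha_k$ is the largest constant $\alpha$ such that $\alpha\Lambda\subseteq\Lambda_k$ for all downlink networks satisfying Assumption 1. Likewise, the constant in $\frac12\Lambda\subseteq\Lambda_{\rm ro}$ cannot be increased.

*Proof.* For $k=0$, Theorem 1 gives $\frac12\Lambda\subseteq\Lambda_{\rm ro}\subseteq\Lambda_0$. For $k\ge1$, SMW with fixed weights, references, and pattern is a $k$-round rule. Inequality (14) in Appendix E therefore gives $\phi_k(\mathbf w)\ge\alpha_k\phi(\mathbf w)$ for almost every $\mathbf w\ge0$. Continuity and (2) give the inclusion, and Theorem 3 gives sharpness. ∎

## V. Numerical Comparison

Table II evaluates the guaranteed fractions of $\Lambda$. The entries come from the formulas above and involve no simulation.

**Table II. Guaranteed fraction of the global stability region**

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
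|---|---|---|---|---|---|---|
| Silencing every $(k+2)$th level | 0.500 | 0.667 | 0.750 | 0.800 | 0.833 | 0.857 |
| This paper, joint traffic | 0.500 | 0.778 | 0.778 | 0.875 | 0.875 | 0.913 |
| This paper, downlink (optimal) | 0.500 | 0.800 | 0.854 | 0.889 | 0.908 | 0.923 |

For comparison, consider backhauls with a signal-to-noise ratio of 20 dB, self-interference 10 dB above the noise per transmitting panel, and $m_n^{\max}=3$. With unquantized Shannon rates, $\beta=\log(1+100/31)/\log101\approx0.31$. The guarantee $\beta/2$ of [1] is then about $0.16$, whereas ${\rm SMW}_1$ guarantees $0.8$ within the same deadlines.

These are worst-case guarantees. When $\Lambda_{\rm ro}$ is close to $\Lambda$, as with constant channels, PROM has the larger guaranteed region.

## VI. Conclusion

We studied FD IAB trees with i.i.d. arrivals and channels independent across nodes and slots. PROM removes the factor $\beta$ from the guarantee of FROM and covers joint uplink and downlink traffic. For downlink traffic, PROM and SMW together attain the best worst-case fraction of the global region for every waiting time at the donor. The exact fraction for joint traffic remains open when $k\ge1$. For $k=1$, it lies between $7/9$ and $4/5$. Correlated channels and packet delay are further directions.

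## Appendix A: Proof of Lemma 1

### A. Proof of 1)

Stability gives times $t_i\to\infty$ along which $\mathbb E\|\boldsymbol Q(t_i)\|_1$ is bounded. Every bit that has arrived and must use link $\ell$ has either crossed it or is still queued. Hence

$$
\sum_{t<t_i}\mathbb E[c_\ell(t)]\ge\lambda_\ell t_i-\mathbb E\|\boldsymbol Q(t_i)\|_1 .
$$

The rule applied in slot $t$ is independent of $\omega(t)$, so $\mathbb E[\mathbf w\cdot\mathbf c(t)]\le\phi_{\mathfrak D}(\mathbf w)$ for every fixed $\mathbf w\ge0$. Multiply the display by $w_\ell/t_i$, sum over $\ell$, and let $i\to\infty$. The result is the condition in (2).

### B. Proof of 2)

Let $\boldsymbol\lambda+\varepsilon\mathbf 1\in\alpha\Lambda(\mathfrak D)$, and put $\Psi(t)=\frac12\sum_{n,f}q_n^f(t)^2$. The weights used in slot $t$ were recorded at a time $\tau$ with $t-\tau<2F$. The constants $B_i$ below do not depend on $t$.

If a queue of length $q$ is offered service $x$ and receives at most $y$ bits, its next length is at most $(q-x)^++y$. Half its square therefore increases by at most $\frac12(x^2+y^2)+q(y-x)$. We sum this bound over all queues and use the independence of new arrivals from $\boldsymbol Q(t)$. Rates are bounded, and $\mathbb E\|\boldsymbol Q(t)-\boldsymbol Q(\tau)\|_1$ is bounded uniformly in $t$. Replacing $\boldsymbol Q(t)$ by $\boldsymbol Q(\tau)$ thus costs a constant and gives

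$$
\mathbb E[\Psi(t+1)-\Psi(t)]\le B_1+\sum_f\lambda_f\,\mathbb E\bigl[q^f_{{\rm src}(f)}(\tau)\bigr]-\mathbb E\Bigl[\sum_\ell\Delta_\ell c_\ell(t)\Bigr],\tag{11}
$$

where ${\rm src}(f)$ is the source of $f$. By (3),

$$
\sum_\ell\Delta_\ell c_\ell(t)\ge\mathbf w\cdot\mathbf c(t)-|\mathcal L|R_{\max},\qquad\|\mathbf w\|_1\le\|\boldsymbol Q(\tau)\|_1+|\mathcal L|.
$$

Telescoping from any queue of $f$ to its destination shows that the weights along the path of $f$ sum to at least $\max_nq_n^f(\tau)$. Hence (2) gives

$$
\alpha\phi_{\mathfrak D}(\mathbf w)\ge\sum_f(\lambda_f+\varepsilon)\max_nq_n^f(\tau)\ge\sum_f\lambda_fq^f_{{\rm src}(f)}(\tau)+\frac{\varepsilon}{h+1}\|\boldsymbol Q(\tau)\|_1 .
$$

Apply (4) with $\eta=\varepsilon/(2h+2)$. For all large $t$, the right side of (11) is at most

$$
B_2-\eta\,\mathbb E\|\boldsymbol Q(\tau)\|_1\le B_3-\eta\,\mathbb E\|\boldsymbol Q(t)\|_1 .
$$

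Since $\mathbb E[\Psi(t)]$ is finite and nonnegative for each $t$, summing over $t$ proves stability. ∎

## Appendix B: Proof of Theorem 1

*Optimal rule for a product distribution.* Fix $\mathbf w$ and any product distribution of the states. Define $V_n(\theta)=\mathbb E[G_n(\theta,\omega_n;V)]$ from the leaves upward. We claim that, under any reduced-overhead rule, the sum of the terms of (1) over the subtree of $n$ has conditional mean at most $V_n(\theta_n)$, given the states of the strict ancestors of $n$.

The proof is by induction from the leaves. The ancestors' states determine $\theta_n$ and are independent of $\omega_n$. Conditioning also on $\omega_n$ fixes $a_n$. By the induction hypothesis, the conditional mean is then at most

$$
u_n(\theta_n,a_n,\omega_n)+\sum_{v\in\mathcal C_n}V_v(\theta_v(a_n))\le G_n(\theta_n,\omega_n;V).
$$

Averaging over $\omega_n$ proves the claim. Equality holds for the rule that always selects a maximizer, so this rule is optimal.

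The optimal rule uses only $(\theta_n,\omega_n)$ at node $n$. For downlink traffic it therefore lies in the class of [1], which is contained in ours. By (2), the two classes have the same region.

*Estimation error.* Let $\widehat{\mathbb P}$ be the product of the empirical distributions used in (6). By the preceding argument, the rule of PROM is optimal for $\widehat{\mathbb P}$. Let $\delta$ be the total variation distance between $\widehat{\mathbb P}$ and the true distribution.

Since $0\le\mathbf w\cdot\mathbf c\le R_{\max}\|\mathbf w\|_1$, the mean weights of any rule under the two distributions differ by at most $R_{\max}\|\mathbf w\|_1\delta$. Apply this to the rule of PROM and to a truly optimal rule. As $\omega(t)$ is independent of $(\mathbf w,\widehat{\mathbb P})$,

$$
\mathbb E[\mathbf w\cdot\mathbf c(t)]\ge\mathbb E[\phi_{\rm ro}(\mathbf w)]-2R_{\max}\mathbb E[\|\mathbf w\|_1\delta].
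$$

The weights may depend on the samples. Since $\delta\le1$, the Cauchy–Schwarz inequality gives

$$
2R_{\max}\mathbb E[\|\mathbf w\|_1\delta]\le\eta\,\mathbb E\|\mathbf w\|_1+2R_{\max}\sqrt{\mathbb E\|\mathbf w\|_1^2\,\Pr\{2R_{\max}\delta>\eta\}}.\tag{12}
$$

The backlog is at most its initial value plus all arrivals, so $\mathbb E\|\mathbf w\|_1^2=O(\tau^2)$. The distance $\delta$ is at most the sum of the distances between the marginals. Hoeffding's inequality and a union bound over the subsets of each finite state space give

$$
\Pr\{2R_{\max}\delta>\eta\}\le C_1e^{-C_2M},
$$

with $C_1,C_2>0$ independent of $\tau$. Since $M\ge\ln^2(\tau+2)$, the last term of (12) tends to zero. Thus (4) holds with $\alpha=1$, and Lemma 1 proves the first two statements.

*The inclusion.* We extend the parity argument of [1, Prop. 1] to joint traffic. Fix $\mathbf w$, a choice $\sigma$ of maximum-weight schedules, and an independent copy $\bar\omega$ of $\omega$. Let each IAB $n$ of even depth take its action in $\sigma(\omega_n,\bar\omega_{-n})$, and let the others take the empty action.

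IABs of even depth then have mode $\rm ID$, so the schedule is feasible by (P1) and (P2). By (P3), each active link has at least the rate that it had in the schedule from which it was taken. The mean weight is therefore at least the contribution of the even levels to $\phi(\mathbf w)$. For fixed $\bar\omega$, this is a reduced-overhead rule. The same argument applies to odd depths, so $2\phi_{\rm ro}(\mathbf w)\ge\phi(\mathbf w)$. Now apply (2). ∎

## Appendix C: Proof of Proposition 1

Take a donor whose only child is a two-panel IAB with $m^{\max}=1$. The backhaul has integer rates $R^{\rm BH}(0)=R^+$ and $R^{\rm BH}(1)=R^-=\beta R^+$. The only UE is served at rate $R_a$ by the panel of the child that also carries the backhaul. All channels are constant. The two links must share time, so

$$
\Lambda_{\rm ro}=[0,\lambda^*],\qquad\lambda^*=(1/R^++1/R_a)^{-1}.
$$

Let exactly $R^-$ bits arrive in every slot. Under FROM, a backhaul downlink is eligible whenever its queue is at least $\lceil R^-\rceil$, and it then has positive weight [1, Sec. IV-A]. From slot 1 onward, the donor's queue is at least $R^-$, and the donor has no competing link. It therefore activates the backhaul in every slot, and the UE is never served. Finally, $R^-/\lambda^*=\beta(1+R^+/R_a)<\alpha$ when $R_a$ is large. ∎

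## Appendix D: Proof of Lemma 2

The first inequality holds because $D_2\le D_1$. For the second, recall that $(\theta,X)$ and $(\theta',Y)$ are independent and that $\theta$ and $\theta'$ have a common distribution $(x_T,x_R,x_{\rm ID})$. Given $\theta'=y$, a conflict has probability $z_y$, where

$$
z_T=x_R,\qquad z_R=x_T,\qquad z_{\rm ID}=x_T+x_R .
$$

Put $\gamma_y=\min\{1,\rho/z_y\}$, with $\gamma_y=1$ if $z_y=0$. Since $\rho\le\gamma_y\le1$,

$$
\rho Y+(1-\rho)\min\{X,Y\}\le\gamma_{\theta'}Y+(1-\gamma_{\theta'})X .
$$

Taking expectations on the conflict event and using independence, we get

$$
\rho D_1+(1-\rho)D_2\le\sum_y\gamma_yz_y\,\mathbb E[Y\mathbf 1\{\theta'=y\}]+\sum_{i\in\{T,R\}}S_i\,\mathbb E[X\mathbf 1\{\theta=i\}],
$$

where $S_i=\sum_{y\ne i}x_y(1-\gamma_y)$. The first sum is at most $\rho\,\mathbb E[Y]$. It remains to show $S_i\le g(\rho)$ for each mode $i\in\{T,R\}$ that occurs. For $x,s>0$, the AM–GM inequality gives

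$$
(s-x)\Bigl(1-\frac\rho x\Bigr)=s+\rho-x-\frac{s\rho}x\le\bigl(\sqrt s-\sqrt\rho\bigr)^2.\tag{13}
$$

*Downlink traffic.* Mode $R$ does not occur. If $x_T\le\rho$, then $S_T=0$. Otherwise, $S_T=(1-x_T)(1-\rho/x_T)\le(1-\sqrt\rho)^2$ by (13).

*Joint traffic.* By symmetry, it suffices to bound $S_T$. Let $s=x_T+x_R$. If $s\le\rho$, then $S_T=0$, and $g(\rho)\ge0$ by AM–GM. If $s>\rho$, the term $x_R(1-\gamma_R)$ is either zero or the left side of (13) with $x=x_T$. Therefore

$$
S_T\le\bigl(\sqrt s-\sqrt\rho\bigr)^2+(1-s)\Bigl(1-\frac\rho s\Bigr)=1+2\rho-2\sqrt{s\rho}-\frac\rho s\le1+2\rho-3\rho^{2/3}.
$$

The last step applies AM–GM to $\sqrt{s\rho}$, $\sqrt{s\rho}$, and $\rho/s$. ∎

## Appendix E: Proof of Theorem 2

For joint traffic we may assume that $k$ is odd, since $k=2J$ and $k=2J-1$ have the same guarantee.

### A. Deadlines

Consider a block with its top at depth $j$ and the next junction at depth $j'$. Its upward pass ends by round $j'-j-1$. The top therefore knows its plan by round $k+j$ if $j'\le k+2j+1$. If the junction above it is two-way, its report arrives by round $j'-j$. This meets the parent's deadline $k+j-1$ if $j'\le k+2j-1$.

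The donor's block has $j=0$ and $j'\le k+1$. The blocks below the first junction satisfy the applicable condition with equality in every row of Table I. Every later block has $j\ge k+3$, so $j'-j=L\le2k+2\le k+j-1$. Decisions then move down one hop per round, and each IAB $n$ decides by round $k+h_n$.

### B. Feasibility and Actual Weights

Apart from the silent donor in the first row of Table I, every block that has a block below it spans at least two depths. Thus no IAB takes part in two junctions.

Each IAB either takes the empty action, or takes a subset of its planned action while its actual mode is its planned mode or $\rm ID$. The schedule is feasible by (P1) and (P2). In the second case, the transmit-panel count is at most the planned count. In the first case, the count is zero if the mode is $T$.

By (P3), every active link therefore has at least its planned weight, with one possible exception. The exception is a junction backhaul with $\theta=\theta'=T$, whose rate is set by the lower block. Its actual weight is at least the weight $X'$ of $b_v$ in the lower plan. The two hybrid states are i.i.d., so

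$$
\mathbb E\bigl[(X-X')\mathbf 1\{\theta=\theta'=T\}\bigr]=0 .
$$

The exception thus costs nothing on average. The mean actual weight is at least the mean planned weight of all links minus the mean planned weight of the dropped links.

### C. Loss at Each Level

Fix $\mathbf w$ for which $\sigma$ is unique. In the policy, the references, the current states, and the pattern are independent of one another and of $\mathbf w$, because the queues were recorded at the start of slot $\tau$.

Let $W_j$ be the mean weight of level $j$ under $\sigma(\omega)$, with $W_j=0$ for $j>h$. Then $\sum_jW_j=\phi(\mathbf w)$. Under every pattern, the mean planned weight of level $j$ is $W_j$. The values $D_1$ and $D_2$ at a given top do not depend on the pattern, since the two hybrid states are always independent copies of $\omega$. Summed over the IABs at depth $j$, the right side of (9) is at most $g(\rho)W_{j-1}+\rho W_j$.

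For $2\le j\le k+1$, our parameters satisfy

$$
g(\rho_j)\le\rho_{j-1},\qquad g(1/\kappa)\le1/\kappa .
$$

For downlink traffic, these follow from $\sqrt{\rho_{j-1}}+\sqrt{\rho_j}=1$ and $g(1/4)=1/4$. For joint traffic, both reduce to $(9/7)^3\le27(2/7)^2$, which is $729\le756$.

*Level 0.* The donor is silenced with probability $\zeta$, which costs $\zeta W_0$.

*Levels $1$ to $k+1$.* The first junction is at depth $j\in\{2,\dots,k+1\}$ with probability $\zeta\pi_j$. Given this event, it is one-way with probability $\rho_2$ if $j=2$, and it is always two-way if $j>2$. Lemma 2 with $\rho=\rho_j$ bounds the total mean loss from these junctions by

$$
\zeta\sum_{j=2}^{k+1}\pi_j(\rho_{j-1}W_{j-1}+\rho_jW_j)=\zeta\sum_{j=1}^{k+1}\rho_j(\pi_j+\pi_{j+1})W_j=\zeta\sum_{j=1}^{k+1}W_j .
$$

The last equality uses $\pi_j+\pi_{j+1}=1/\rho_j$. For odd $k$, this sum is $\kappa$. For even $k$, (10) shows that it is $N/J$ for even $j$ and $N/(J+1)$ for odd $j$.

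*Levels $k+2$ and deeper.* The second junction has a depth in $\{k+3,k+5,\dots,k+1+L\}$, and these depths are distinct modulo $L$. Hence the second and later junctions occur only at depths $k+1+2i$ with $i\ge1$. By Table I, each such depth is used with probability $\zeta$ times one of

$$
1+\pi_2(1-\rho_2),\qquad\pi_2\rho_2+\pi_3,\qquad\pi_j\quad(4\le j\le k+1).
$$

Each of these numbers is at most $\kappa$. For odd $k$, they are $\kappa$, $1$, and at most $\kappa$. For even $k$, we have $\kappa=4$ and $N<4(J+1)$, and we check them in turn.

- The first equals $2+2\sqrt{J/(J+1)}<4$.
- The second equals $\frac J{J+1}+\frac N{J(J+1)}$. This is $2+\sqrt2$ for $J=1$ and less than $1+4/J\le3$ for $J\ge2$.
- The third is at most $N/(J+1)<4$.

Lemma 2 with $\rho=1/\kappa$ now bounds the mean loss at depth $k+1+2i$ by $\zeta(W_{k+2i}+W_{k+1+2i})$. These pairs of levels are disjoint.

Adding the three contributions gives

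$$
\mathbb E[\mathbf w\cdot\mathbf c(t)\mid\mathbf w]\ge(1-\zeta)\,\phi(\mathbf w)=\frac N{N+1}\,\phi(\mathbf w).\tag{14}
$$

Here $N=N_k$ for downlink traffic and $N=7J/2$ for joint traffic. Lemma 1, applied to the class of all rules, proves both statements. ∎

## Appendix F: Proof of Theorem 3

For $k=0$, the construction below is the classical two-variable example for the prophet inequality. For larger $k$, we separate its two variables by a chain of relays.

Take a path of $k+2$ single-panel IABs with one UE attached to the last. Let $e_j$ be the downlink at level $j$, for $0\le j\le k+1$, and let $s_j$ indicate its activation. Consecutive links share a panel and cannot be active together. The backhauls are never in outage. The access link $e_{k+1}$ is available exactly when a Bernoulli($p$) variable $Z$ equals one, where $p\in(0,1)$ is rational.

Let $x_j=p$ if $k+1-j$ is even, and $x_j=1-p$ otherwise. Give $e_j$ the rate $C/x_j$, with $C$ chosen so that all rates are integers. Consider the rule that activates $e_{k+1},e_{k-1},\dots$ when $Z=1$ and $e_k,e_{k-2},\dots$ when $Z=0$. It gives every link mean service $C$, so $C\in\Lambda$.

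Let $\mathfrak D$ be the class of all rules in which $s_0$ does not depend on $Z$. It contains the $k$-round rules, because $Z$ is observed $k+1$ hops from the donor. For $b>0$, choose $w_0=bx_0/C$ and $w_j=x_j/C$ for $j\ge1$. Then

$$
\mathbf w\cdot\mathbf c=bs_0+S,\qquad S=\sum_{j=1}^{k+1}s_j .
$$

*Case $k=2J-1$.* Take $p=b=1/2$. We always have $S\le J$. If $s_0=1$, then $e_1$ is inactive and at most $J-1$ of $e_2,\dots,e_k$ are active, so $S\le J-1+Z$. For either value of $s_0$, the mean weight is at most $J$. Since $\sum_jw_j=(J+\frac14)/C$, (2) shows that every $\lambda\in\Lambda(\mathfrak D)$ satisfies

$$
\frac\lambda C\le\frac J{J+1/4}=\alpha_k .
$$

*Case $k=2J$.* Take $b=p$. We always have $S\le J+Z$. If $s_0=1$, only the $2J$ consecutive links $e_2,\dots,e_{k+1}$ can contribute to $S$, so $S\le J$. For either value of $s_0$, the mean weight is at most $J+p$. Since $\sum_jw_j=(J+p+p(1-p))/C$, every $\lambda\in\Lambda(\mathfrak D)$ satisfies

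$$
\frac\lambda C\le\Bigl(1+\frac{p(1-p)}{J+p}\Bigr)^{-1}.
$$

With $y=J+p$, we have

$$
\frac{p(1-p)}{J+p}=2J+1-y-\frac{J(J+1)}y .
$$

As $y\to\sqrt{J(J+1)}$ through rational values in $(J,J+1)$, this tends to $(\sqrt{J+1}-\sqrt J)^2=1/N_k$. The bound on $\lambda/C$ therefore tends to $\alpha_k$.

In both cases we can choose $p$ so that the bound is less than $\alpha$. Any rate $\lambda$ with $\lambda/C$ strictly between the bound and $\alpha$ lies in $\operatorname{int}(\alpha\Lambda)$ but outside $\Lambda(\mathfrak D)\supseteq\Lambda_k$. By Lemma 1, no policy of the class $\mathfrak D$ stabilizes it. ∎
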